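# Soft Overlap Losses: A Characterization of Consistency for Dice, Jaccard and Tversky Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Segmentation models are commonly trained with the soft Dice or soft Jaccard loss, thresholded, and then evaluated by the corresponding score averaged over images. Whether this procedure is consistent has remained open. We settle the question for the whole Tversky family, which weights false positives by $\alpha$ and false negatives by $\beta$. There are two main results. (i) The soft loss is calibrated for all label distributions if and only if $\beta\ge1$, and for conditionally independent labels if and only if $\alpha+\beta\ge1$. In the positive cases every threshold works, and in the negative cases no post-processing does. Thus soft Jaccard is always consistent, while soft Dice is consistent under conditional independence but not in general. (ii) Under conditional independence and $\alpha+\beta\ge1$, the excess risk after thresholding is at most a constant times the square root of the excess soft risk, uniformly in the number of pixels. The exponent is optimal, and for Dice with threshold $1/2$ the constant is at most 5.

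## 1 Introduction

A predicted segmentation is usually judged by its overlap with a reference mask, as measured by the Dice coefficient or the Jaccard index (IoU). To obtain a training objective, one substitutes the network's continuous output for the binary prediction in the formula of the score. This gives the soft Dice [1, 2], soft Jaccard [3] and soft Tversky [4] losses. At test time, the output is thresholded.

A basic requirement on such a surrogate is *consistency*: driving its risk to the minimum should also drive the target risk to the minimum [5]. Thresholded cross-entropy fails this requirement for Dice [6], and the Lovász hinge is inconsistent as well [7]. For soft Dice and soft IoU, Wang and Dai record the question as unresolved, both in 2025 [8] and in 2026 [9].

The difficulty is that the expected score is an average of ratios with different denominators. A single ratio of affine functions is maximized at a vertex of the cube, but an average of them need not be. The existing calibration theorem for soft Dice [10] avoids this issue by replacing the random mask with its mean.

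We treat the expected score itself and find exactly which soft Tversky losses are calibrated, with and without conditional independence of the labels. Dice lies on the boundary of the first region, and Jaccard lies on the boundary of the second. Since images can have millions of pixels, we also prove, under conditional independence, an excess risk bound that does not depend on the image size.

## 2 Preliminaries

### 2.1 Overlap scores

Fix $\alpha,\beta>0$ and put $c=1-\alpha-\beta$. Write $|q|=\sum_i q_i$. For a mask $y\in\{0,1\}^n$ and a soft prediction $q\in[0,1]^n$, let
$$
I=\langle y,q\rangle,\qquad D=I+\alpha\langle \mathbf 1-y,q\rangle+\beta\langle y,\mathbf 1-q\rangle=cI+\alpha|q|+\beta|y|.
$$
The *soft Tversky score* is $T(y,q)=I/D$, with $T(0,0)=0$, and the soft loss is $1-T$. For binary $q$, the score is the Tversky index. Dice corresponds to $\alpha=\beta=1/2$, Jaccard to $\alpha=\beta=1$, and the weighted F-measures to $\alpha+\beta=1$. Smoothing constants and the convention $T(0,0)=1$ are discussed in Appendix C.

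### 2.2 Regret and calibration

Let $Y$ be the random mask, conditioned on a given image. Define
$$
F(q)=\mathbb E\,T(Y,q),\qquad f=\max_{h\in\{0,1\}^n}F(h),\qquad \tilde f=\max_{q\in[0,1]^n}F(q).
$$
The *regret* of a mask $h$ is $R(h)=f-F(h)$, and the *soft regret* of $q$ is $\tilde R(q)=\tilde f-F(q)$. Their averages over images are the excess risk and the excess soft risk.

A *decoder* consists of a map $\delta:[0,1]^n\to\{0,1\}^n$ for each $n$. The usual choice is thresholding, $h_\tau(q)_i=\mathbb 1[q_i\ge\tau]$ with $\tau\in(0,1)$. The soft loss is *calibrated* with $\delta$ over a class of distributions of $Y$ if, for each member of the class, $\tilde R(q^{(m)})\to0$ implies $R(\delta(q^{(m)}))\to0$.

## 3 Problem statement

We consider two classes, both with $n$ arbitrary: all distributions on $\{0,1\}^n$, and product distributions. The second expresses conditional independence of the labels given the image, as assumed in [6, 8, 11]. For each class we ask which $(\alpha,\beta)$ admit a calibrated decoder. We also ask how well $\tilde R(q)$ controls $R(h_\tau(q))$ when $n$ is large.

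### 3.1 Comparison with previous problem formulations

The closest result is due to Nordström et al. [10]. Addressing a conjecture from [12], they prove that soft Dice is calibrated for the objective $T(\mathbb EY,q)$. This ratio of expectations agrees with the expected Dice score when $|Y|$ is deterministic, but not in general. Bao and Sugiyama [13] likewise study ratios of expectations. Such objectives have a binary maximizer for every $(\alpha,\beta)$, so they show neither of the boundaries found here.

Under independence, the two objectives are known to be close at binary predictions. The approximation goes back to Lewis [14]; Borges et al. [11] bound its relative error, and Wang and Dai [8] bound the additive error of a variant. This alone does not yield calibration, because the error does not vanish with the soft regret. Our proof uses the same comparison, but it controls how the error varies with $q$.

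Bertels et al. [15] do study the expected soft Dice score, and observe numerically that its optima are binary in several configurations. Dai and Li [6] obtain consistency under independence by a different procedure, which estimates the marginals and then optimizes the predicted volume for each image. Finally, Zhang [16] shows that a *convex* calibrated surrogate for Jaccard needs exponentially many outputs. The losses considered here are nonconvex and have $n$ outputs.

## 4 Theoretical results

### 4.1 Curvature of the soft score

Let $W=D-(1-\beta)I=\beta|y|+\alpha(|q|-I)$. For $y\ne0$, the score is smooth on the cube, and
$$
\partial_iT=\begin{cases}W/D^2,&y_i=1,\\-\alpha I/D^2,&y_i=0,\end{cases}\qquad
\partial_i^2T=\begin{cases}2(\beta-1)W/D^3,&y_i=1,\\2\alpha^2I/D^3,&y_i=0,\end{cases}\tag{1}
$$
$$
(\partial_i-\partial_j)^2T=-2c\,(\alpha|q|+\beta|y|)(y_i-y_j)^2/D^3.\tag{2}
$$
The first consequence is immediate.

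**Proposition 1.** *Let $\beta\ge1$, let $Y$ have any distribution, and let $H$ have independent coordinates $H_i\sim\mathrm{Bernoulli}(q_i)$. Then $\tilde f=f$ and*
$$
\mathbb E R(H)\le\tilde R(q),\qquad R(h_\tau(q))\le\min(\tau,1-\tau)^{-n}\tilde R(q).
$$

*Proof.* By (1), $F$ is convex in each coordinate. Applying Jensen's inequality to one coordinate at a time gives $F(q)\le\mathbb EF(H)\le f$. The last claim follows from $\mathbb P[H=h_\tau(q)]\ge\min(\tau,1-\tau)^n$. ∎

For Dice, a fractional prediction can beat every mask.

**Example 1.** Let $Y$ equal $100$, $010$, $101$ with probabilities $3/7$, $2/7$, $2/7$. The expected soft Dice score is
$$
F(q)=\frac17\left(\frac{6q_1+4q_2}{|q|+1}+\frac{4q_1+4q_3}{|q|+2}\right).
$$
Checking the eight masks gives $f=13/21$, whereas $F(1,\tfrac12,0)=152/245>f$.

### 4.2 Excess risk under conditional independence

Independence removes this phenomenon whenever $\alpha+\beta\ge1$. It also removes the dependence on $n$.

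**Theorem 2.** *Let $\alpha+\beta\ge1$ and $\tau\in(0,1)$. There is a constant $C=C(\alpha,\beta,\tau)$ such that, for all $n$, all product distributions and all $q\in[0,1]^n$, we have $\tilde f=f$ and*
$$
f\cdot R(h_\tau(q))\le C\,\tilde R(q).\tag{3}
$$
*If $\alpha+\beta=1$, one may take $C=1+4(1+1/\beta)/\min(\tau,1-\tau)$. The bound is tight up to the constant: there are instances with $f>0$ arbitrarily small, $R(h_\tau(q))=f$ and $\tilde R(q)=O(f^2)$.*

*Proof.* See Appendix A. ∎

**Corollary 3.** *Let $\alpha+\beta\ge1$, and suppose the labels are conditionally independent given the image. If a model has excess soft risk $\tilde{\mathcal E}$, then its thresholded version has excess risk*
$$
\mathcal E\le\sqrt{C\tilde{\mathcal E}}.
$$
*No exponent larger than $1/2$ is valid uniformly in $n$. If $f\ge f_0>0$ for almost every image, then $\mathcal E\le C\tilde{\mathcal E}/f_0$.*

*Proof.* Since $R\le f$, (3) gives $R^2\le C\tilde R$ for each image. Average over images and apply Jensen's inequality. The other claims follow directly from Theorem 2. ∎

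### 4.3 Characterization of calibration

The two sufficient conditions above are also necessary, even if thresholding is replaced by arbitrary post-processing.

**Theorem 4.** *The soft Tversky loss admits a calibrated decoder*

*(a) over all distributions if and only if $\beta\ge1$;*

*(b) over product distributions if and only if $\alpha+\beta\ge1$.*

*When the condition holds, every $h_\tau$ is calibrated. When it fails, the class contains two distributions with the same unique optimal soft prediction and different unique optimal masks. In (b), three pixels suffice for this.*

*Proof.* See Appendix B. ∎

### 4.4 Practical implications

The results for the common losses are as follows.

| Soft loss | Independent labels | Arbitrary labels |
|---|---|---|
| Jaccard; Tversky with $\beta\ge1$ | calibrated | calibrated |
| Dice; Tversky with $\beta<1\le\alpha+\beta$ | calibrated | not calibrated |
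| Tversky with $\alpha+\beta<1$ | not calibrated | not calibrated |

For Dice with $\tau=1/2$, Corollary 3 reads $\mathcal E\le5\sqrt{\tilde{\mathcal E}}$ at every resolution.

Real annotations are spatially correlated, so the size of the inconsistency of soft Dice also matters. It is small for large objects if the output is rounded by dependent rounding [17, 18].

**Proposition 5.** *For Dice, there is a randomized rounding $H$ of $q$ such that, for every distribution of $Y$,*
$$
\mathbb ER(H)\le\tilde R(q)+\tfrac12\,\mathbb E\big[|Y|^{-2};\,Y\ne0\big].
$$

*Proof.* While two coordinates $i,j$ are fractional, take a mean-zero random step along $e_i-e_j$ that makes one of them binary. By (2) with $c=0$, this preserves the expectation of $F$. If one fractional coordinate $u$ remains, round it to 1 with probability $u$. Since $W\le D$ and $D\ge|y|/2$, (1) gives $\partial_i^2T\ge-4/|y|^2$. The expected loss in this last step is therefore at most $2u(1-u)/|y|^2\le1/(2|y|^2)$. ∎

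## 5 Conclusions

We have determined when soft overlap losses are consistent for the expected score. Soft Jaccard needs no assumption on the labels. Soft Dice can fail under dependence, but under conditional independence it satisfies, as does soft Jaccard, an excess risk bound that is uniform in the image size and has the optimal exponent.

These statements concern risks, and do not guarantee that gradient descent finds a nearly optimal model. They also do not cover the variant of Dice with a squared denominator, sums with cross-entropy, or scores pooled over a mini-batch. A natural next question is which forms of local dependence still permit a bound like (3).

## Appendix A Proof of Theorem 2

In this appendix, the labels $Y_i\sim\mathrm{Bernoulli}(p_i)$ are independent, $S=|Y|$ and $\mu=\mathbb ES$. We write $S_{-i}$ and $S_{-ij}$ for the sum with the indicated labels removed. We assume $p\neq0$, since otherwise $F\equiv0$.

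### A.1 Reciprocal moments

Bounds of the following type are classical; see [19] and, in the context of Dice, [6, 11].

**Lemma 6.** *Let $B$ be a sum of independent Bernoulli variables with mean $\lambda$. For integers $r\ge1$ and real $b\ge2$,*
$$
\lambda^r\,\mathbb E\frac1{(B+1)\cdots(B+r)}\le1,\qquad \mathbb E\frac{B}{(b+B)^2}\ge(\lambda-2)\,\mathbb E\frac1{(b+B)^2}.
$$

*Proof.* Let $\pi_i$ be the success probabilities. For $\phi$ nonincreasing on the positive integers,
$$
\mathbb E[B\phi(B);B\ge1]=\sum_i\pi_i\,\mathbb E\phi(1+B_{-i})\ge\lambda\,\mathbb E\phi(1+B).
$$
The choice $\phi(s)=1/(s(s+1)\cdots(s+r-1))$ gives the first claim by induction on $r$. For the second, take $\phi(s)=(b-1+s)^{-2}$ and use $s/(b-1+s)^2\le(s+2)/(b+s)^2$. It suffices to check this at $b=2$, where it reads $s(s+2)\le(s+1)^2$. ∎

The next proof uses a finite case of the exponential representation of Stieltjes functions [20].

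**Lemma 7.** *Let $X\ge0$ have finite support, and let $\psi(x)=\mathbb E(x+1+X)^{-1}$. On $(-1,\infty)$, the function $1/\psi$ is concave and $\psi(x)/\psi(x+1)$ is convex. On $[0,\infty)$, the ratio $\psi(x+1)/\psi(x)$ is concave, with values in $[1/2,1]$.*

*Proof.* The Cauchy–Schwarz inequality gives $2\psi'^2\le\psi\psi''$, which says that $1/\psi$ is concave.

Let $a_1<\dots<a_d$ be the values of $1+X$. The rational function $\psi$ has positive residues at the poles $-a_l$. Hence its $d-1$ zeros $-b_l$ satisfy $a_l<b_l<a_{l+1}$. With $J=[a_d,\infty)\cup\bigcup_{l<d}[a_l,b_l]$, we get
$$
-\frac{\psi'(x)}{\psi(x)}=\sum_l\frac1{x+a_l}-\sum_l\frac1{x+b_l}=\int_J\frac{ds}{(x+s)^2}.
$$
Consequently,
$$
\varphi(x):=\ln\frac{\psi(x)}{\psi(x+1)}=\int_0^1\!\!\int_J\frac{ds\,dr}{(x+r+s)^2}.
$$
So $\varphi$ and $e^\varphi$ are convex, and Cauchy–Schwarz gives $\varphi'^2\le\varphi\varphi''$. For $x\ge0$, termwise comparison gives $\psi(x)/2\le\psi(x+1)\le\psi(x)$, so $\varphi\le\ln2<1$. Therefore $(e^{-\varphi})''=(\varphi'^2-\varphi'')e^{-\varphi}\le0$. ∎

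### A.2 The case $\alpha+\beta=1$

For a single ratio, multiplying the regret by the denominator makes it affine, as in Dinkelbach's method [21]. Here we multiply by a harmonic mean of the denominator.

Order the pixels so that $p_1\ge\dots\ge p_n$. Fix $q$, put $t=|q|$, and choose $j\in\{1,\dots,n\}$ with $j-1\le t\le j$. For a volume $s\ge0$, write $x=\alpha s/\beta$ and define
$$
w_i(s)=p_i\,\mathbb E\frac1{x+1+S_{-i}},\qquad v(s)=\mathbb E\frac1{x+1+S_{-j}}.
$$
Since $c=0$, we have $\beta F(z)=\sum_iz_iw_i(|z|)$ for every $z$ in the cube.

For $i\ne j$, let $\psi_i$ be the function of Lemma 7 with $X=S_{-ij}$. Conditioning on $Y_i$ or $Y_j$ gives
$$
w_i-w_j=(p_i-p_j)\psi_i(x),\qquad v=(1-p_i)\psi_i(x)+p_i\psi_i(x+1).
$$
By Lemma 7, $\sigma_i(s):=\psi_i(x)/v(s)$ is the reciprocal of a concave function with values in $[1/2,1]$. It is therefore convex, with values in $[1,2]$. Using $w_j=p_jv$, we obtain
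$$
G(z):=\frac{\beta(f-F(z))}{v(|z|)}=\Lambda(|z|)+\sum_{i\ne j}m_i(z)\,\sigma_i(|z|),\tag{4}
$$
where
$$
\Lambda(s)=\frac{\beta f}{v(s)}-p_js-\sum_{i<j}(p_i-p_j)\sigma_i(s),\qquad
m_i(z)=\begin{cases}(1-z_i)(p_i-p_j),&i<j,\\z_i(p_j-p_i),&i>j.\end{cases}
$$
The function $\Lambda$ is concave, and each $m_i$ is affine and nonnegative on the cube.

All the $m_i$ vanish at the masks selecting the first $j-1$ and the first $j$ pixels. Hence $\Lambda(j-1)\ge0$ and $\Lambda(j)\ge0$, and concavity gives $\Lambda(t)\ge0$. By (4), $F(q)\le f$. As $q$ was arbitrary, $\tilde f=f$, and so $G\ge0$ on the whole cube.

Now let $h=h_\tau(q)$ and $\theta=\min(\tau,1-\tau)$. The point $z=(q-\theta h)/(1-\theta)$ lies in the cube, and
$$
\theta G(h)\le\theta G(h)+(1-\theta)G(z)\le\Lambda(t)+2\sum_{i\ne j}m_i(q)\le2G(q).
$$
Equivalently,
$$
R(h)\le\frac2\theta\,\frac{v(|h|)}{v(t)}\,\tilde R(q).\tag{5}
$$
Let $\lambda=\mathbb ES_{-j}$. Lemma 6 gives $(1+\lambda)v(|h|)\le(1+\lambda)v(0)\le2$. Jensen's inequality gives $1/v(t)\le\alpha t/\beta+1+\lambda$. Also $\alpha tF(q)\le\mathbb EI\le1+\lambda$ and $F(q)\le1$. Combining these bounds,
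$$
F(q)\,v(|h|)/v(t)\le2(1+1/\beta).\tag{6}
$$
Since $f=F(q)+\tilde R(q)$ and $R(h)\le1$, inequalities (5) and (6) give (3) with the stated constant.

### A.3 The case $\alpha+\beta>1$

We show that fractional coordinates carry a definite cost. This cost then absorbs the error made by replacing $F$ with a ratio of expectations.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide positive constants depending only on $\alpha,\beta,\tau$. Define the affine functions
$$
t=|q|,\qquad a(q)=\mathbb EI=\langle p,q\rangle,\qquad\rho(q)=\mathbb ED.
$$
Since $I\le\min(t,S)$, we have $D\asymp W\asymp t+S$. Let $Q$ be the part of the cube where $t\ge\frac12\min(\tau,\beta,1/\beta)$. On $Q$, we have $\rho\asymp1+t+\mu$, and changing one label changes $D$ by a bounded factor. Jensen's inequality and Lemma 6 give
$$
(t+\mu)^{-r}\le\mathbb E(t+S)^{-r}\lesssim\min(t^{-r},\mu^{-r}),\qquad r=1,2,3.
$$
Thus, on $Q$,
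$$
\mathbb ED^{-r}\asymp\rho^{-r},\quad\text{also when up to two labels are set to fixed values.}\tag{7}
$$
Expanding $I=\sum_lq_lY_l$ then shows that, on $Q$,
$$
F\asymp a/\rho,\qquad\mathbb E[ID^{-r}\mid Y_i=0]\asymp(a-p_iq_i)\rho^{-r}.\tag{8}
$$
By (1), $\partial_iF=g_i-\ell_i$, where
$$
g_i=p_i\,\mathbb E[W/D^2\mid Y_i=1],\qquad\ell_i=\alpha(1-p_i)\,\mathbb E[I/D^2\mid Y_i=0].
$$

**Lemma 8.** *There is $\xi=\xi(\alpha,\beta)\in[0,1)$ with the following property. If $q_i$ is the only fractional coordinate of $q$, and $g_i,\ell_i>0$, then*
$$
-\partial_ig_i/g_i\le\xi\cdot(-\partial_i\ell_i/\ell_i).
$$

*Proof.* If $\beta\ge1$, then (1) allows $\xi=0$. Assume $\beta<1$. Let $u=q_i$, and let $k$ be the number of ones in $q$. Note that $k\ge1$ because $\ell_i>0$. Let $A$ and $B$ be the sums of the labels over the ones and the zeros of $q$, respectively. Put $N=A+\alpha(k-A)+\beta B$. The denominators for $Y_i=0$ and $Y_i=1$ are
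$$
D_0=N+\alpha u,\qquad D_1=N+\beta+(1-\beta)u,
$$
and in the second case $W=\alpha(k-A)+\beta(A+B+1)$. By (1), we must show that $(1-\beta)M_1\le\xi\alpha M_0$, where
$$
M_1=\frac{\mathbb E[W/D_1^3]}{\mathbb E[W/D_1^2]},\qquad M_0=\frac{\mathbb E[A/D_0^3]}{\mathbb E[A/D_0^2]}.
$$

*Suppose $\alpha\le1$.* The numbers $2M_1$ and $2M_0$ are the means of the densities on $x>0$ proportional to $x\,\mathbb E[We^{-xD_1}]$ and $x\,\mathbb E[Ae^{-xD_0}]$. The ratio of these two functions is
$$
e^{-x(D_1-D_0)}\left(\alpha\frac{k-\bar A}{\bar A}+\beta\frac{\bar B+1}{\bar A}+\beta\right),\tag{9}
$$
where $\bar A(x)$ and $\bar B(x)$ are the means of $A$ and $B$ under the law reweighted by $e^{-xN}$.

The labels remain independent under this law. Hence $\bar B'\le0$ and
$$
-\bar A'=(1-\alpha)\operatorname{Var}_x(A)\le(1-\alpha)\bar A(k-\bar A)/k.
$$
Each term in the parentheses in (9) therefore has derivative at most $1-\alpha$ times its value. The constant $D_1-D_0=\beta+cu$ is at least $1-\alpha$, so (9) is nonincreasing. It follows that $M_1\le M_0$, and we take $\xi=(1-\beta)/\alpha<1$.

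*Suppose $\alpha>1$.* Let $\mathbb E_1$ and $\mathbb E_0$ be the expectations under the laws reweighted by $W/D_1^3$ and $A/D_0^3$. Then $1/M_1=\mathbb E_1D_1$ and $1/M_0=\mathbb E_0D_0$. Let $\lambda=\mathbb EB$. Given $A$, the second weight is nonincreasing in $B$. So $\mathbb E_0B\le\lambda$, and
$$
\mathbb E_0D_0\le\alpha(k+u+\beta\lambda).
$$
Given $A$, we have $D_1=\beta(b+B)$ with $b\ge(k+\beta)/\beta\ge2$. Moreover, $W/D_1=1-(1-\beta)(A+u)/D_1$ is nondecreasing in $B$. Dropping this factor from the weight can only lower the mean of $B$, so Lemma 6 gives
$$
\mathbb E_1B\ge\max(0,\lambda-2)\ge(1-\beta/2)(\lambda-2).
$$
Using $k\ge1$, we obtain
$$
\begin{aligned}
\mathbb E_1D_1&\ge k+\beta+(1-\beta)u+\beta(1-\beta/2)(\lambda-2)\\
&=(1-\beta)(k+u+\beta\lambda)+\beta(k-1)+\beta^2+\beta^2\lambda/2\\
&\ge(1-\beta+\beta^2/2)(k+u+\beta\lambda).
\end{aligned}
$$
We take $\xi=(1-\beta)/(1-\beta+\beta^2/2)$. ∎

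**Lemma 9.** *Let $V(q)=\sum_iq_i(1-q_i)/(1+t+\mu)^2$. Then $\tilde f=f$, and $\tilde R(q)\gtrsim fV(q)$ on the cube.*

*Proof.* Let $q$ maximize $F+\eta\tilde fV$, where $\eta\in(0,1]$ is a sufficiently small constant. It suffices to show that $q$ is binary, for then $F+\eta\tilde fV\le f$ everywhere.

Since $V\le1/4$, we have $F(q)\ge\tilde f/2$. For $y\ne0$, we have $D\ge\min(1,\beta)|y|$ and $T(y,e_i)\ge y_i/(\max(1,\beta)|y|)$. These give $F(q)\le\max(\beta,1/\beta)\,t f$. Hence $q\in Q$, and $a/\rho\asymp\tilde f$ by (8). All first and second partial derivatives of $V$ at $q$ are $O(\rho^{-2})$.

Suppose $q_i$ is fractional. By (7) and (8),
$$
g_i\asymp p_i/\rho,\qquad\ell_i\asymp(1-p_i)(a-p_iq_i)/\rho^2.
$$
Since $a\le p_i(1+a)+(1-p_i)(a-p_iq_i)$ and $1+a\lesssim\rho$, we have $g_i+\ell_i\gtrsim a/\rho^2\asymp\tilde f/\rho$. On the other hand, stationarity gives $|g_i-\ell_i|\lesssim\eta\tilde f/\rho^2$. For small $\eta$, it follows that
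$$
g_i=(1+O(\eta))\ell_i,\qquad \ell_i\gtrsim\tilde f/\rho,\qquad p_i\gtrsim\tilde f,\qquad1-p_i\gtrsim1.
$$

If $q_j$ is a second fractional coordinate, the same estimates hold for $j$. As $c<0$, we have $\alpha t+\beta S\ge D$. Then (2) and (7) give
$$
(\partial_i-\partial_j)^2F\gtrsim p_i(1-p_j)/\rho^2\gtrsim\tilde f/\rho^2.
$$
If $q_i$ is the only fractional coordinate, note that $-\partial_i\ell_i/\ell_i\asymp1/\rho$ by (1) and (8). For small $\eta$, Lemma 8 gives
$$
\partial_i^2F\ge(-\partial_i\ell_i/\ell_i)(\ell_i-\xi g_i)\gtrsim\tilde f/\rho^2.
$$
In either case, for small $\eta$, the function $F+\eta\tilde fV$ has positive second derivative along a direction in which $q$ can move both ways. This contradicts maximality. ∎

The first estimate in the next lemma is an analogue, for soft predictions and Tversky scores, of the relative error bound of [11, Theorem 1]. The second controls the variation of the error.

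**Lemma 10.** *On $Q$, the function $\Phi=\rho F-a$ satisfies $|\Phi|\lesssim F$ and $|\partial_i\Phi|\lesssim1/\rho$.*

*Proof.* Since $I=DT$, we have $\Phi=-\operatorname{Cov}(D,T)$. For a function $Z$ of the labels, let $\Delta_lZ$ be its change when $Y_l$ goes from 0 to 1. As $D=\alpha t+\sum_l(cq_l+\beta)Y_l$, independence gives
$$
|\operatorname{Cov}(D,Z)|\lesssim\sum_lp_l\,\mathbb E|\Delta_lZ|.
$$
We have $|\Delta_lT|\lesssim q_l/D+I/D^2$. By (7), $|\Phi|\lesssim a/\rho+\mu a/\rho^2\lesssim F$.

Next, $\partial_i\Phi=-c\operatorname{Cov}(Y_i,T)-\operatorname{Cov}(D,\partial_iT)$. The first term is $O(\mathbb E|\Delta_iT|)=O(1/\rho)$. For the second, write $\partial_iT=Y_i/D-(\alpha+cY_i)I/D^2$ and use $I\le D$. This shows that $|\Delta_l\partial_iT|$ is $O(D^{-2})$ for $l\ne i$ and $O(D^{-1})$ for $l=i$. The second term is thus $O(\mu/\rho^2+1/\rho)=O(1/\rho)$. ∎

*Proof of (3) for $\alpha+\beta>1$.* Let $h=h_\tau(q)$. We may assume $F(q)\ge f/2$, since otherwise $fR(h)\le f\le2\tilde R(q)$.

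If $h=0$, then $q/\tau$ lies in the cube. Whenever $I>0$,
$$
\frac1{T(y,q)}-\frac1{T(y,q/\tau)}=\frac{\beta(1-\tau)|y|}{I}\ge\beta(1-\tau).
$$
Hence $T(y,q/\tau)-T(y,q)\ge\beta(1-\tau)T(y,q)^2$ for all $y$. Taking expectations gives $\tilde R(q)\gtrsim F(q)^2\gtrsim f^2=fR(h)$.

If $h\ne0$, put $\theta=\frac12\min(\tau,1-\tau)$ and $z=(q-\theta h)/(1-\theta)$. Then $z$ lies in the cube and $z\ge q/2$. Since $|q|\ge\tau$, the segment from $z$ to $h$ lies in $Q$. The function $G=\rho\cdot(f-F)$ is nonnegative by Lemma 9, and $G+\Phi=f\rho-a$ is affine. Therefore
$$
\theta G(h)\le G(q)+\Gamma,\qquad\Gamma=\Phi(q)-\theta\Phi(h)-(1-\theta)\Phi(z).\tag{10}
$$
Let $m=\|h-q\|_1$. Then $\|z-q\|_1\le m\lesssim\sum_iq_i(1-q_i)$, and Lemma 9 gives
$$
G(q)\gtrsim fm/\rho(q).\tag{11}
$$

Suppose $\rho(h)\ge\rho(q)/2$. Since also $\rho(z)\gtrsim\rho(q)$, we have $\rho\gtrsim\rho(q)$ along the segment. Lemma 10 gives $|\Gamma|\lesssim m/\rho(q)$. By (10) and (11), $fG(h)\lesssim G(q)$, and dividing by $\rho(h)$ gives (3).

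Suppose instead $\rho(h)<\rho(q)/2$. The partial derivatives of $\rho$ are bounded, so $m\gtrsim\rho(q)$. By (11) and Lemma 10, $G(q)\gtrsim f\gtrsim|\Gamma|$, and hence $G(h)\lesssim G(q)$. By (8), $\rho(h)\gtrsim\mu\ge a(q)\gtrsim f\rho(q)$. Dividing by $\rho(h)$ again gives (3). ∎

### A.4 Tightness

Let $p_i=\varepsilon$ for all $i$. If $|q|=sn$, then
$$
\frac{\mathbb EI}{\mathbb ED}=\frac{s\varepsilon}{(\alpha+c\varepsilon)s+\beta\varepsilon}.
$$
This expression increases with $s$, and it equals $\varepsilon/\alpha+O(\varepsilon^2)$ at both $s=1$ and $s=\tau/2$. Uniformly in $q$,
$$
\left|F(q)-\frac{\mathbb EI}{\mathbb ED}\right|=\frac{|\operatorname{Cov}(D,T)|}{\mathbb ED}\le\frac{\sqrt{\operatorname{Var}D}}{\mathbb ED}=O\!\left(\frac1{\varepsilon\sqrt n}\right).
$$
Take $n\ge\varepsilon^{-6}$ and $q=(\tau/2)\mathbf 1$. Then $h_\tau(q)=0$, so $R(h_\tau(q))=f=\varepsilon/\alpha+O(\varepsilon^2)$, while $\tilde R(q)=O(\varepsilon^2)$. This completes the proof of Theorem 2. ∎

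## Appendix B Proof of Theorem 4

Sufficiency follows from Proposition 1 and Theorem 2. Both counterexamples are built on an edge of the cube.

### B.1 Switching points

Let $q(u)$, $u\in[0,1]$, be an edge with free coordinate $i$. For $y\ne0$, the score is a ratio of affine functions of $u$, so
$$
\frac{d}{du}T(y,q(u))=d_y\,\kappa(\zeta_y,u),\qquad\kappa(\zeta,u)=\frac{\zeta}{(1-u+\zeta u)^2}.
$$
Here $d_y=T(y,q(1))-T(y,q(0))$, and $\zeta_y$ is the value of $D$ at $u=1$ divided by its value at $u=0$. Each $\kappa(\zeta,\cdot)$ integrates to 1. If $\zeta<\zeta'$, the ratio $\kappa(\zeta,u)/\kappa(\zeta',u)$ has positive derivative on $[0,1]$, and equals 1 only at
$$
u=1/(1+\sqrt{\zeta\zeta'}).\tag{12}
$$

Given weights $w_y\ge0$ and $r>0$, consider the distribution proportional to $w_yr^{y_i}$. The derivative of $F$ along the edge is a positive multiple of $rg(u)-\ell(u)$, where
$$
g(u)=\sum_{y_i=1}w_yd_y\kappa(\zeta_y,u),\qquad\ell(u)=\sum_{y_i=0,\ y\neq0}w_y|d_y|\kappa(\zeta_y,u).
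$$
Suppose that
$$
\chi(u)=\frac{\ell(u)/\int_0^1\ell}{g(u)/\int_0^1g}
$$
has positive derivative. Then $\chi=1$ at a unique $u^\circ\in(0,1)$, which we call the *switching point* of the weights.

For any $u\in(0,1)$, the choice $r=\ell(u)/g(u)$ makes $q(u)$ the unique maximizer of $F$ on the edge. For this $r$, the difference $F(q(1))-F(q(0))$ has the sign of $\chi(u)-1$, which is the sign of $u-u^\circ$.

It therefore suffices to find two weightings with different switching points and to choose $u$ strictly between them. We must also check that, for the two resulting distributions, all optimal soft predictions and all optimal masks lie on the edge.

### B.2 Arbitrary labels with $\beta<1$

Take two distinguished pixels and a pool of $M$ further pixels, and let $q(u)=(1,u,0,\dots,0)$. Give weight 1 to the mask $(1,1,0,\dots,0)$. Spread another unit of weight uniformly over the masks that begin with $(1,0)$ and have exactly $b$ ones in the pool.

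The first mask has $\zeta'=2/(1+\beta)>1$. The others have $\zeta_b=1+\alpha/(1+\beta b)$, which is less than $\zeta'$ for large $b$. By (12), the switching point is then $1/(1+\sqrt{\zeta_b\zeta'})$, which is strictly monotone in $b$. Fix two large values of $b$, a point $u$ between their switching points, and the corresponding values of $r$. None of these depends on $M$, and neither do the constants below.

Consider an optimal soft prediction or an optimal mask $q$. Since $Y_1=1$ always, (1) gives $\partial_1F>0$, so $q_1=1$. Moreover, $F(e_1)\ge1/(1+\beta b)$ and $T\le(b+1)/(\min(1,\alpha)|q|)$, so $|q|$ is at most a constant $K$.

On the set $\{q_1=1,\ |q|\le K\}$, we have $I\ge1$, and $D$ lies between positive constants. For a pool pixel $l$, (1) shows that $\partial_lT$ is at most a constant when $y_l=1$, and at most a negative constant when $y_l=0$. Since $\mathbb P[Y_l=1]\le b/M$, we have $\partial_lF<0$ on this set once $M$ is large. Every pool coordinate of $q$ therefore vanishes, so $q$ lies on the edge. This proves (a).

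### B.3 Independent labels with $\alpha+\beta<1$

Take $n=3$ and $q(u)=(1,1,u)$. Use the weights $w_y=\prod_lo_l^{y_l}$ with $o=\varepsilon(1+\nu,1-\nu,1)$, where $\varepsilon>0$ and $0\le\nu<1$. For every $r$, the resulting distribution is a product distribution. Since $\alpha+\beta<1$,
$$
\zeta_{110}=1+\frac\alpha2\ <\ \zeta_{100}=\frac{1+2\alpha}{1+\alpha}\ <\ \zeta_{001}=\frac{1+2\alpha}{2\alpha+\beta}.
$$
Write $\omega=1-\nu^2$ and $\kappa_y=\kappa(\zeta_y,\cdot)$. Pixels 1 and 2 play the same role in $T$ on the edge, so
$$
\begin{aligned}
\ell/\varepsilon&=2|d_{100}|\kappa_{100}+\varepsilon\omega|d_{110}|\kappa_{110},\\
g/\varepsilon&=d_{001}\kappa_{001}+2\varepsilon d_{101}\kappa_{101}+\varepsilon^2\omega d_{111}\kappa_{111}.
\end{aligned}
$$
As $\varepsilon\to0$, the function $\chi$ tends in $C^1$ to $\kappa_{100}/\kappa_{001}$. For small $\varepsilon$ it thus has positive derivative, and its switching point tends to $u_0=1/(1+\sqrt{\zeta_{100}\zeta_{001}})$. Furthermore, uniformly in $u$ and $\omega$,
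$$
\frac{\partial\chi}{\partial\omega}=\varepsilon\,\frac{|d_{110}|}{2|d_{100}|}\,\frac{\kappa_{110}-\kappa_{100}}{\kappa_{001}}+O(\varepsilon^2).
$$
By (12), $\kappa_{110}(u_0)\ne\kappa_{100}(u_0)$. So, for small $\varepsilon>0$, the switching point is strictly monotone in $\omega$. We use the two weightings with $\nu=0$ and $\nu=\varepsilon$. As $\varepsilon\to0$, the corresponding values of $r$ both tend to
$$
r_0=\frac{2|d_{100}|}{d_{001}}=\frac{2\alpha}{1+\alpha}<1.
$$

It remains to locate the optima. For both distributions, $F/(\varepsilon\,\mathbb P[Y=0])$ tends in $C^1$ on the cube to
$$
F_0(q)=\sum_{l=1}^3\frac{r_lq_l}{cq_l+\alpha|q|+\beta},\qquad(r_1,r_2,r_3)=(1,1,r_0).
$$
The masks $110$ and $111$ both have value $2/(1+\alpha)$. Every other mask has value at most $\max\{1,(1+r_0)/(1+\alpha)\}$, which is smaller. Hence all optimal masks lie on the edge when $\varepsilon$ is small.

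Now let $q$ maximize $F_0$ over the cube. Since $c>0$, the function $F_0$ is strictly concave at fixed $|q|$, so symmetry forces $q_1=q_2$. Also $q_3\le q_1$, since otherwise exchanging these coordinates would increase $F_0$. Scaling a nonzero $q$ up increases $F_0$, so its largest coordinate is 1. Thus $q$ lies on the edge, and the unique maximizer is $(1,1,u_0)$.

At that point $\partial_3F_0=0$ and $\langle q,\nabla F_0\rangle>0$, so $\partial_1F_0=\partial_2F_0>0$. For small $\varepsilon$, every maximizer of $F$ lies in a neighborhood of $(1,1,u_0)$ on which $\partial_1F$ and $\partial_2F$ are positive. It must then have $q_1=q_2=1$. This proves (b). ∎

## Appendix C On Smoothing and Empty Masks

Implementations often use $T_\gamma=(I+\gamma)/(D+\gamma)$ with $\gamma>0$. Suppose this score is used for both training and evaluation.

Proposition 1 is unchanged, since (1) holds with $I$, $D$, $W$ replaced by $I+\gamma$, $D+\gamma$, $W+\beta\gamma$.

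For $\alpha+\beta=1$, inequality (3) also holds with the same constant. In Section A.2, put $x=(\alpha s+\gamma)/\beta$, and let $\psi$ be the function of Lemma 7 with $X=S_{-j}$. The only change to (4) is that $\Lambda$ gains the term
$$
-\gamma\big(p_j+(1-p_j)\psi(x-1)/\psi(x)\big).
$$
This term is concave by Lemma 7, so $\tilde f=f$ and (5) still hold. The proof of (6) goes through with $1+\lambda+\gamma/\beta$ in place of $1+\lambda$, because $\alpha tF(q)\le\mu+\gamma$ and $\beta<1$.

Letting $\gamma\to0$ with $q$ fixed gives both statements for the convention $T(0,0)=1$. Hence the calibration of soft Jaccard, and of soft Dice under independence, does not depend on these choices.
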